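# A Speed Limit for Cyclic SGD in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on two thin factors is a standard way to complete a low-rank matrix. Sun and Luo proved that it recovers the matrix when it cycles through the observed entries in any fixed order, but they gave no rate. We determine how far this guarantee can be improved. For any incoherent matrix with randomly labelled rows and columns, we compute the asymptotic convergence rate of the sorted (row by row) order as an explicit function of the constant stepsize. The formula shows that a pass reduces the error by a factor of at most $e^{\pi/\kappa+o(1)}$, where $\kappa$ is the condition number, however many entries are observed. The constant $\pi$ is sharp. Up to constants, the sorted order is the slowest of all orders and a single shuffle gives the fastest, and their ratio reaches the square of the oversampling factor. The proof rearranges the updates so that sorted SGD becomes a telegraph equation.

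## 1 Introduction

Many large data sets can be modelled by a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ of which only the entries in a set $\Omega$ are known. The factorization approach looks for $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$, with rows $x_i$ and $y_j$, that minimize
$$F(X,Y)=\frac12\sum_{(i,j)\in\Omega}(x_i^Ty_j-M_{ij})^2 .$$
SGD is attractive here because a step reads one entry and changes only $2r$ numbers. It also promises to exploit redundancy. When $\Omega$ is large, a small part of it already determines $M$, so one pass through $\Omega$ should be worth many steps of gradient descent.

Sun and Luo [1] proved exact recovery for SGD with a fixed, reused sample. Their Algorithm 4 is cyclic, and their main theorem puts no condition on the order of the entries. That theorem uses diminishing stepsizes and gives no rate. For gradient descent they prove linear convergence, and they conjecture that their time bound can be improved to $\tilde O(|\Omega|\log(1/\epsilon))$. They also point out that the effect of the update order is poorly understood.

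### 1.1 Our contributions

We ask for the best rate that an order-independent guarantee for cyclic SGD could have. Write $\mathbb E|\Omega|=D\mu rm\log m$, where $m\ge n$ and $\mu$ is the incoherence, so that $D$ is the oversampling factor. Let $\lambda$ be the stepsize, normalized so that gradient descent uses $\lambda\asymp1$.

1) We find the rate of the sorted order, which is the order in which sparse matrices are usually stored (Theorem 3.1). As $\epsilon\to0$, accuracy $\epsilon$ requires at least $(\kappa/\pi-o(1))\log(1/\epsilon)$ passes, from almost every starting point. Sorted SGD is therefore at most $\pi+o(1)$ times faster than tuned gradient descent.

2) We identify the worst and the best orders (Theorem 3.2). The numbers of passes needed to gain a factor $e$ have the following orders of magnitude.

| Order | $\lambda\asymp1$ | $\lambda\asymp D$ |
|---|---|---|
| Sorted (the worst order) | $1$ | $D$ |
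| Shuffled once (the best order) | $1$ | $1/D$ |

Near a solution, every order thus attains the conjectured $|\Omega|\log(1/\epsilon)$ updates. The sorted order can do no better, while shuffling saves a factor of order $D$.

3) We show that varying the stepsize does not remove the factor $\kappa$. With any schedule, the sorted order needs $\kappa/52$ passes to halve the error in the worst case (Theorem 3.3).

### 1.2 Related works

**Factorization models.** Implicit regularization of gradient descent was established in [2]. Recent nonconvex methods reach nearly optimal [3] and optimal [4] sample sizes. The rate for SGD in [5] uses a fresh random entry at every step. None of these works treats cyclic SGD. Gemulla et al. [6] found experimentally that sequential schedules do worse than randomized ones.

**Lower bounds for cyclic methods.** The closest earlier result is that of Sun and Ye [7]. They construct a quadratic in $N$ variables on which cyclic coordinate descent, or equivalently the Kaczmarz method, is slower than its randomized version by a factor of order $N^2$. Lower bounds for incremental gradient methods appear in [8, 9]. These bounds concern specially constructed objectives and are sharp at best up to constants. Ours holds for every incoherent matrix under the standard sampling model, and it has the exact constant. We know of no earlier lower bound for cyclic SGD in this model.

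**Borrowed tools.** Proposition 4.2 is the usual Gauss–Seidel estimate [7, 10], adapted to matrix completion. The Fourier computation in Section 4.2 is of the type used for persistent random walks [11, 12]. Inequality (5.3) is the robustness inequality for the LMS filter [13]. Proposition 5.2 is a variant, for approximately low-rank matrices, of an inequality of Bochi [14]. Proposition 2.1 adapts the stable manifold argument of [15].

### 1.3 Proof overview and techniques

**Basic idea: heat exchange.** Let $M$ be the all-ones matrix, and write $x_i=1+\xi_i$ and $y_j=1-\upsilon_j$. To first order, the update at $(i,j)$ moves $\xi_i$ and $\upsilon_j$ toward each other and preserves their sum, as if they were temperatures. The error vanishes when all temperatures agree. A shuffled order mixes them. The sorted order acts as a cross-flow heat exchanger: when the coupling is strong, rows and columns swap their temperatures and little is dissipated.

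**Re-timing.** Updates in different rows and columns commute, so consecutive passes can be overlapped. After this rearrangement the columns rotate past the rows once per pass. The limiting system is the telegraph equation on a circle of length one,
$$\partial_t\xi=\lambda(\upsilon-\xi),\qquad \partial_t\upsilon+\partial_s\upsilon=\lambda(\xi-\upsilon).$$
Its first Fourier mode decays at rate $\lambda-\operatorname{Re}\sqrt{\lambda^2-\pi^2}$, which never exceeds $\pi$.

**Large stepsizes.** Our approximation by this system requires bounded $\lambda$. For larger $\lambda$ we construct a slowly decaying wave directly on the sample $\Omega$. This alone does not bound the asymptotic rate, since the iteration matrix is not normal. We close the gap by showing that its powers have few large singular values.

### 1.4 Other remarks

Our upper bounds on the running time are local, and constants written $c,C$ depend on the rank and on the conditioning of the factors. The lower bound concerns runs that converge to a solution where the regularizer is inactive. It excludes a null set of starting points, so it covers the initialization of [1] after an arbitrarily small Gaussian perturbation. The stepsizes covered are those in (2.4). We do not know whether the asymptotic limit $\pi/\kappa$ also holds for varying stepsizes.

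### 1.5 Notations and organization

**Notations.** We write $\sigma_k(\cdot)$ for the $k$-th largest singular value, $\rho(\cdot)$ for the spectral radius, and $\mathrm i=\sqrt{-1}$. Linear maps carry the operator norm, and pairs $(X,Y)$ carry the Euclidean norm. Real linear maps are extended to complex vectors when needed.

**Organization.** Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove the two main lemmas. Section 6 proves Theorems 3.2 and 3.3, and the appendices prove the auxiliary statements.

## 2 Problem Formulation and Algorithms

### 2.1 Assumptions

**Incoherence condition.** Let $m\ge n$ and $m\ge3$. The matrix $M$ has rank $r$, compact SVD $\hat U\Sigma\hat V^T$, and condition number $\kappa=\Sigma_{\max}/\Sigma_{\min}$. The rows of $\hat U$ and $\hat V$ have squared norms at most $\mu r/m$ and $\mu r/n$, respectively.

**Random sampling model.** Starting from any such matrix, we label its rows and its columns by independent uniform permutations. This does not change the distribution of, say, a matrix with Gaussian factors. Each entry then belongs to $\Omega$ independently with probability $p$. We put
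$$D=\frac{pn}{\mu r\log m}.$$

### 2.2 Problem formulation

The objective is $F+G$, where $G$ is either zero or the regularizer of [1]. The latter is a sum of terms $c_1\max\{0,c_2\|w\|^2-1\}^2$, in which $w$ is a row of a factor or the vector of all its entries.

A *solution* is a pair $(U,V)$ with $UV^T=M$. It is *interior* if $G$ vanishes in a neighborhood of it, and *balanced* if $U^TU=V^TV$. For $K\ge1$, let
$$\mathcal X_K=\{(U,V):UV^T=M,\ \sigma_1(U)^2\le K\Sigma_{\min},\ \sigma_1(V)^2\le K\Sigma_{\min}\}.$$
Balanced solutions lie in $\mathcal X_\kappa$. All solutions in the region analyzed in [1] lie in $\mathcal X_K$ with $K=O(r\kappa)$. On $\mathcal X_K$, the eigenvalues of $P=U^TU$ and $Q=V^TV$ belong to $[\Sigma_{\min}/K,K\Sigma_{\min}]$.

### 2.3 Algorithms

A pass of cyclic SGD visits the entries of $\Omega$ in a fixed order. At $(i,j)$ it performs
$$(x_i,y_j)\leftarrow(x_i,y_j)-\eta\,(x_i^Ty_j-M_{ij})\,(y_j,x_i).\tag{2.1}$$
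It also takes one gradient step on each term of $G$. This is Algorithm 4 of [1] with a constant stepsize. The iterate after $k$ passes is $(X_k,Y_k)$. The *sorted order* is the lexicographic order of the pairs $(i,j)$. The *shuffled order* is uniformly random and is drawn once.

Fix a solution with rows $u_i,v_j$. For $e=(i,j)$, let $d_e$ be the gradient of $x_i^Ty_j$ at that solution, so that
$$d_e^T(X,Y)=(XV^T+UY^T)_{ij},\qquad \|d_e\|^2=\|u_i\|^2+\|v_j\|^2 .$$
Define, with later updates on the left,
$$T=T_\eta=\prod_{e\in\Omega}(I-\eta d_ed_e^T).\tag{2.2}$$
At an interior solution, this is the Jacobian of a pass.

The solutions form a manifold with tangent space $\mathcal N=\{(U\Gamma,-V\Gamma^T):\Gamma\in\mathbb R^{r\times r}\}$. Each factor in (2.2) fixes $\mathcal N$ pointwise and preserves $\mathcal N^\perp$. Let $\|\cdot\|_\perp$ and $\rho_\perp$ denote the norm and spectral radius on $\mathcal N^\perp$. The *rate* is
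$$\gamma=\gamma(U,V)=-\log\rho_\perp(T).\tag{2.3}$$
The following proposition, proved in Appendix A, shows that $\gamma$ governs the nonlinear iteration.

**Proposition 2.1.** *Fix $\Omega$, an order, and $\eta>0$.*

*(a) If the starting point is close enough to an interior solution with $\gamma>0$, then the iterates converge to a nearby solution.*

*(b) For Lebesgue-almost every starting point, if the iterates converge to an interior solution $(U,V)$ with $\gamma(U,V)>0$, then*
$$\lim_{k\to\infty}\|X_kY_k^T-M\|_F^{1/k}=e^{-\gamma(U,V)}.$$

The normalized stepsize is $\lambda=\eta p\Sigma_{\min}$. We call it *admissible* if
$$0<\lambda\le\min\Big\{\frac{D\log m}{2K},\ D^{5/4}\Big\}.\tag{2.4}$$
Incoherence then gives, on $\mathcal X_K$,
$$\eta\|d_e\|^2\le\frac{2K\lambda}{D\log m}\le1 .\tag{2.5}$$
Thus no linearized update overshoots, and all factors in (2.2) are contractions. For the square all-ones matrix and $K=1$, the first bound in (2.4) is exactly the full Kaczmarz step. The second bound is redundant once $D\ge\log^4m$.

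## 3 Main Results

For $\alpha,\beta>0$ and $\theta\in\mathbb R$, define
$$g_\theta(\alpha,\beta)=\frac12\Big[\alpha+\beta-\operatorname{Re}\sqrt{(\alpha-\beta+\mathrm i\theta)^2+4\alpha\beta}\Big],$$
where the square root has nonnegative real part. Given a solution and a stepsize, put
$$\alpha_k=\eta p\,\sigma_k(U)^2,\qquad\beta_l=\eta p\,\sigma_l(V)^2,\qquad\gamma_\infty=\min_{1\le k,l\le r}g_{2\pi}(\alpha_k,\beta_l).$$

**Theorem 3.1 (Exact rate).** *For every $r,K\ge1$ and $\varepsilon>0$ there is $D_0$ such that the following holds when $D\ge D_0$. With probability at least $1-m^{-4}$, simultaneously for all solutions in $\mathcal X_K$ and all admissible stepsizes, the sorted order satisfies*
$$\gamma>0\qquad\text{and}\qquad|\gamma-\gamma_\infty|\le\varepsilon .$$

The properties of $g_\theta$ that we need are proved in Appendix B.

**Claim 3.1.** *The function $g_\theta$ is even in $\theta$ and nondecreasing in $|\theta|$. Moreover,*
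$$0\le g_\theta\le\min\{\alpha,\beta\},\qquad g_{2\pi}\le\frac{2\pi^2}{\alpha+\beta},\qquad g_{2\pi}\le\pi\min\Big\{\frac\alpha\beta,\frac\beta\alpha\Big\}.$$

Apply the last bound to $(\alpha_1,\beta_r)$ and to $(\alpha_r,\beta_1)$, and take the geometric mean. For every solution and every stepsize this gives
$$\gamma_\infty\le\pi\,\frac{\sigma_r(U)\sigma_r(V)}{\sigma_1(U)\sigma_1(V)}\le\frac\pi\kappa .\tag{3.1}$$
Together with Proposition 2.1, this yields the main lower bound.

**Corollary 3.1 (Speed limit).** *On the event of Theorem 3.1, the following holds for every admissible stepsize and almost every starting point. If sorted SGD converges to an interior solution in $\mathcal X_K$, then*
$$\lim_{k\to\infty}\|X_kY_k^T-M\|_F^{1/k}\ \ge\ e^{-\pi/\kappa-\varepsilon}.$$

The constant is sharp at both ends of the range of $\kappa$. At a balanced solution with $\kappa=1$, we have $\gamma_\infty=\lambda-\operatorname{Re}\sqrt{\lambda^2-\pi^2}$, which equals $\pi$ at $\lambda=\pi$. At a balanced solution with $r=2$ and $\lambda=2\pi/\kappa$, the expansion $g_{2\pi}(2\pi,\beta)=\beta/2+O(\beta^2)$ gives $\gamma_\infty=\pi/\kappa+O(\kappa^{-2})$.

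For comparison, the nonzero Hessian eigenvalues at a balanced solution lie in $(1\pm o(1))\,p\,[\Sigma_{\min},2\Sigma_{\max}]$ (see Section 4.1). Tuned gradient descent therefore has rate at least $1/\kappa-o(1)$.

The second theorem compares all orders, including those chosen with knowledge of $M$ and $\Omega$.

**Theorem 3.2 (Worst and best orders).** *There are $c,C,D_0>0$, depending only on $r$ and $K$, such that if $D\ge D_0$, then with probability at least $1-m^{-4}$ the following hold for all solutions in $\mathcal X_K$ and all $0<\lambda\le D/(4K)$.*

*(a) Every order satisfies $c\min\{\lambda,1/\lambda\}\le\gamma\le C\lambda$.*

*(b) The sorted order satisfies $\gamma\le C\min\{\lambda,1/\lambda\}$.*

*(c) The shuffled order satisfies $\gamma\ge c\lambda$.*

The third theorem allows a different stepsize in each pass.

**Theorem 3.3 (Varying stepsizes).** *If $D\ge D_0(r,K)$, then with probability at least $1-m^{-4}$ the following holds for the sorted order. At every balanced solution in $\mathcal X_K$, for every $k$ and all admissible $\eta_1,\dots,\eta_k$,*
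$$\|T_{\eta_k}\cdots T_{\eta_1}\|_\perp\ge1-\sqrt{13k/\kappa}.$$

Hence, for any schedule and any $k<\kappa/52$, there are starting points arbitrarily close to a balanced interior solution whose distance to the solution set is not halved by $k$ passes. Gradient descent with Chebyshev stepsizes halves this distance locally in $O(\sqrt\kappa)$ steps.

### 3.1 Proof of Theorem 3.1 and main lemmas

From now on we rescale so that $\Sigma_{\min}=1$, and thus $\lambda=\eta p$. Constants $c,C$ depend only on $r,K$ unless stated otherwise. We work on one event $\mathcal E$ of probability at least $1-m^{-4}$, defined in Proposition 4.1. Solutions are taken in $\mathcal X_K$, and stepsizes are admissible.

**Lemma 3.1 (Bounded stepsizes).** *For every $\Lambda\ge1$ and $\varepsilon>0$, if $D\ge D_0(r,K,\Lambda,\varepsilon)$ and $\lambda\le\Lambda$, then the sorted order satisfies $|\gamma-\gamma_\infty|\le\varepsilon$.*

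**Lemma 3.2 (Large stepsizes).** *If $D\ge D_0(r,K)$ and $\lambda\ge\Lambda_0(r,K)$, then the sorted order satisfies $\gamma\le C(1+\lambda/D)^4/\lambda$.*

*Proof of Theorem 3.1.* Positivity of $\gamma$ follows from (4.4) below with $B=1$. By (2.4),
$$(1+\lambda/D)^4/\lambda\le16\max\{1/\lambda,\ D^{-1/4}\}.\tag{3.2}$$
Claim 3.1 gives $\gamma_\infty\le\pi^2K/\lambda$. By Lemma 3.2, if $\Lambda$ and $D$ are large enough, both $\gamma$ and $\gamma_\infty$ lie in $[0,\varepsilon]$ whenever $\lambda\ge\Lambda$. Lemma 3.1 covers $\lambda\le\Lambda$. $\square$

## 4 Proof of Lemma 3.1

### 4.1 Preliminary analysis

In Sections 4–6, $z=(X,Y)$ denotes a perturbation of the solution. For an integer $B\le n$, split the row indices into consecutive intervals $I_0,\dots,I_{B-1}$ whose sizes differ by at most one. Split the column indices into $J_0,\dots,J_{B-1}$ in the same way.

Let $U_a,X_a$ consist of the rows of $U,X$ indexed by $I_a$, and let $V_b,Y_b$ consist of the rows of $V,Y$ indexed by $J_b$. Put $P_a=U_a^TU_a$, $Q_b=V_b^TV_b$, $\Omega_{ab}=\Omega\cap(I_a\times J_b)$, and
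$$H_{ab}=\sum_{e\in\Omega_{ab}}d_ed_e^T,\qquad\bar H_{ab}=\sum_{e\in I_a\times J_b}d_ed_e^T .$$
These operators act on the coordinates $(X_a,Y_b)$. For $B=1$ we write $H$ and $\bar H$.

We generate the shuffled order by giving the entries independent uniform time stamps in $[0,1)$. Let $H^{(b)}$ be the sum of $d_ed_e^T$ over the observed entries with stamp in $[b/B,(b+1)/B)$.

**Proposition 4.1.** *There is a numerical constant $C_1\ge2$ such that the following event $\mathcal E$ has probability at least $1-m^{-4}$. For every $B$ with $\delta_B:=C_1\sqrt{B/D}\le1/2$, all $a,b$, and every solution,*
$$BP_a\approx P,\qquad BQ_b\approx Q,\qquad H_{ab}\approx p\bar H_{ab},\qquad H^{(b)}\approx(p/B)\bar H.\tag{4.1}$$
*Here $Z\approx Z'$ means $(1-\delta_B)Z'\preceq Z\preceq(1+\delta_B)Z'$.*

The proof is in Appendix C. Everything that follows is deterministic.

We have $\bar H_{ab}=\mathcal J^T\mathcal J$, where
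$$\mathcal J(X_a,Y_b)=X_aV_b^T+U_aY_b^T,\qquad \mathcal J^TZ=(ZV_b,\ Z^TU_a).\tag{4.2}$$
Thus $\mathcal J\mathcal J^TZ=U_aU_a^TZ+ZV_bV_b^T$. Each eigenvalue of this map is an eigenvalue of $U_aU_a^T$ plus an eigenvalue of $V_bV_b^T$. By (4.1),
$$\text{the nonzero eigenvalues of }\eta H_{ab}\text{ and }\eta H^{(b)}\text{ lie in }\Big[\frac{\lambda}{4KB},\frac{5K\lambda}{B}\Big].\tag{4.3}$$
The kernel of $H_{ab}$ is $\mathcal N_{ab}=\{(U_a\Gamma,-V_b\Gamma^T)\}$, which has dimension $r^2$. The kernel of $H^{(b)}$ is $\mathcal N$.

**Proposition 4.2.** *Take any set of entries in any order. Let $A$ be the matrix with rows $d_e^T$ in that order, let $L$ be the strictly lower triangular part of $AA^T$, and let $S=\prod_e(I-\eta d_ed_e^T)$. Suppose that the nonzero eigenvalues of $\eta A^TA$ lie in $[h_-,h_+]$. Then:*

*(a) $\eta\|L\|\le2rh_+$.*

*(b) $\|Sz\|^2\le\big(1-h_-/(1+2rh_+)^2\big)\|z\|^2$ for $z\perp\ker A$.*

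*(c) If $4rh_+\le1$, then $\|S-(I-\eta A^TA)\|\le4rh_+^2$.*

*Proof.* We have $d_{ij}^Td_{i'j'}=\mathbf 1_{i=i'}v_j^Tv_{j'}+\mathbf 1_{j=j'}u_i^Tu_{i'}$. The first term contributes to $L$ a direct sum over the rows $i$. The Frobenius norm of the $i$-th summand is at most $\sum_j\|v_j\|^2$, where the sum runs over the chosen entries of row $i$. This sum is the trace of an $r\times r$ diagonal block of $A^TA$, so it is at most $rh_+/\eta$. The second term is treated in the same way, which proves (a).

Apply the updates to $z$, and let $q_e$ be the value of $d_e^T$ on the current vector just before update $e$. Then
$$(I+\eta L)q=Az,\qquad Sz=z-\eta A^Tq.$$
By (2.5), update $e$ lowers the squared norm by at least $\eta|q_e|^2$. For $z\perp\ker A$,
$$h_-\|z\|^2\le\eta\|Az\|^2\le(1+2rh_+)^2\,\eta\|q\|^2,$$
which proves (b). For (c), use $Sz-(I-\eta A^TA)z=\eta^2A^TLq$ and $\|q\|\le2\|Az\|$. $\square$

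Let $T_{ab}$ be the ordered product of the updates in $\Omega_{ab}$. It fixes $\mathcal N_{ab}$ and preserves the orthogonal complement of $\mathcal N_{ab}$ in the coordinates $(X_a,Y_b)$. Whatever the order, (4.3) and Proposition 4.2(b) give
$$\big\|T_{ab}|_{\mathcal N_{ab}^\perp}\big\|\le\exp\big(-c\min\{\lambda/B,\ B/\lambda\}\big).\tag{4.4}$$

For the rest of Sections 4 and 5 the order is sorted. Define
$$W_t=\bigoplus_{a+b\equiv t\ (\mathrm{mod}\ B)}T_{ab},\qquad W=W_{B-1}\cdots W_0 .$$
Thus $W$ processes the blocks along wrapped diagonals, as in the parallel scheme of [6].

**Proposition 4.3 (Re-timing).** *For every $k\ge1$ we have $\|T^k\|_\perp\le\|W^{k-1}\|_\perp$ and $\|W^{k+1}\|_\perp\le\|T^k\|_\perp$. In particular, $\rho_\perp(W)=\rho_\perp(T)$.*

*Proof.* Assign the time $lB+a+b$ to each update of $\Omega_{ab}$ in pass $l$. Along any one row or column of $M$, these times never decrease. Updates that share neither a row nor a column commute. Hence a stable sort by time does not change the product.

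Sort the passes $0,\dots,k-1$ in this way. For $B\le t<kB$, the updates of time $t$ form $W_t$. So $T^k$ equals $W^{k-1}$ multiplied on both sides by products of updates.

Conversely, $W^{k+1}$ consists of all updates with times $0\le t<(k+1)B$. These are part of pass $-1$, all of passes $0,\dots,k-1$, and part of pass $k$. So $W^{k+1}$ equals $T^k$ multiplied on both sides by products of updates.

Every update is a contraction that preserves $\mathcal N^\perp$. This gives the two inequalities, and Gelfand's formula gives the last assertion. $\square$

### 4.2 Reduction to $2\times2$ matrices

Let $\lambda\le\Lambda$. In the rest of this section, constants may also depend on $\Lambda$. We will choose $B$ large and then $D$ large.

By (4.1) and the polar decomposition, there are matrices $O_a,O_b'$ with orthonormal columns such that
$$\tilde U_a=B^{-1/2}O_aP^{1/2},\qquad\tilde V_b=B^{-1/2}O_b'Q^{1/2}$$
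are within $\delta_B\sqrt{K/B}$ of $U_a$ and $V_b$. Build $\tilde H_{ab}$ from $\tilde U_a,\tilde V_b$ as $\bar H_{ab}$ is built from $U_a,V_b$. Put $\tilde T_{ab}=I-\lambda\tilde H_{ab}$, which is a contraction for large $B$. Proposition 4.2(c) and (4.1) give
$$\|T_{ab}-\tilde T_{ab}\|\le C(B^{-2}+\delta_B/B).$$

Define $\tilde W$ from the $\tilde T_{ab}$ as above. Each $W_t$ is a direct sum, so telescoping over the $B$ factors gives $\|W-\tilde W\|\le C(1/B+\delta_B)$.

Let $\Pi$ and $\tilde\Pi$ be the orthogonal projections onto $\mathcal N$ and $\tilde{\mathcal N}=\{(\tilde U\Gamma,-\tilde V\Gamma^T)\}$. The maps that parametrize these spaces by $\Gamma$ differ by at most $C\delta_B$, and their singular values are at least $\sqrt{2/K}$. Hence $\|\Pi-\tilde\Pi\|\le C\delta_B$. With $Z=\tilde W-\tilde\Pi$, we obtain
$$\|(W-\Pi)-Z\|\le C(1/B+\delta_B),\qquad\rho(W-\Pi)=e^{-\gamma}.\tag{4.5}$$

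We now decompose $\tilde W$. Let $f_k$ and $h_l$ be orthonormal eigenvectors of $\lambda P$ and $\lambda Q$, with eigenvalues $\alpha_k$ and $\beta_l$. Introduce the orthonormal coordinates
$$\xi_a=f_k^TO_a^TX_ah_l,\qquad\upsilon_b=h_l^TO_b'^TY_bf_k,$$
where we suppress the indices $k,l$. By (4.2), $\tilde T_{ab}$ acts on $(\xi_a,\upsilon_b)$ by
$$R=I-\frac1B\begin{pmatrix}\beta_l&\sqrt{\alpha_k\beta_l}\\ \sqrt{\alpha_k\beta_l}&\alpha_k\end{pmatrix}.$$
The remaining components $(I-O_aO_a^T)X_a$ and $(I-O_b'O_b'^T)Y_b$ are multiplied on the right by $I-\lambda Q/B$ and $I-\lambda P/B$. They contribute to $\tilde W$ the scalar blocks
$$(1-\alpha_k/B)^B,\qquad(1-\beta_l/B)^B.\tag{4.6}$$

For $\theta\in2\pi\mathbb Z$ with $-\pi B<\theta\le\pi B$, put
$$\hat\xi=B^{-1/2}\sum_ae^{-\mathrm i\theta a/B}\xi_a,\qquad\hat\upsilon^{(t)}=B^{-1/2}\sum_ae^{-\mathrm i\theta a/B}\upsilon_{t-a},$$
with indices taken modulo $B$. The factor $\tilde W_t$ acts on $(\hat\xi,\hat\upsilon^{(t)})$ by $R$. Also $\hat\upsilon^{(t+1)}=e^{-\mathrm i\theta/B}\hat\upsilon^{(t)}$ and $\hat\upsilon^{(B)}=\hat\upsilon^{(0)}$. Therefore $\tilde W$ is unitarily equivalent to a direct sum of the scalars (4.6) and the matrices
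$$R_\theta^B,\qquad\text{where}\quad R_\theta=\operatorname{diag}(1,e^{-\mathrm i\theta/B})\,R,\tag{4.7}$$
with one such matrix for each $(k,l,\theta)$.

For $\theta=0$, this matrix is symmetric, with eigenvalues $1$ and $(1-(\alpha_k+\beta_l)/B)^B$. The $r^2$ eigenvectors $(\sqrt{\alpha_k},-\sqrt{\beta_l})$ with eigenvalue $1$ span $\tilde{\mathcal N}$. Passing to $Z$ replaces these eigenvalues by $0$.

### 4.3 The spectral radius

Put $\rho_\infty=e^{-\gamma_\infty}$. By (3.1), $\rho_\infty\ge e^{-\pi}>0.04$. Fix $0<\tau<0.01$ and let $\Theta=32r(K\Lambda)^2/\tau$.

*Low frequencies.* For $0<|\theta|\le\Theta$, uniformly in the parameters,
$$R_\theta^B\longrightarrow\exp\left[-\begin{pmatrix}\beta_l&\sqrt{\alpha_k\beta_l}\\ \sqrt{\alpha_k\beta_l}&\alpha_k+\mathrm i\theta\end{pmatrix}\right]\qquad\text{as }B\to\infty .$$
The limit has spectral radius $e^{-g_\theta(\alpha_k,\beta_l)}$. By Claim 3.1, the largest of these numbers is $\rho_\infty$.

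*High frequencies.* For $|\theta|>\Theta$, the distance between the diagonal entries $z_1,z_2$ of $R_\theta$ is at least
$$(2|\theta|/\pi-\alpha_k-\beta_l)/B\ge\Theta/(2B).$$
An eigenvalue $\nu$ satisfies $|\nu-z_1||\nu-z_2|=\alpha_k\beta_l/B^2$. It is therefore within $4\alpha_k\beta_l/(\Theta B)\le\tau/(8rB)$ of $z_1$ or $z_2$. Since $x\mapsto x^B$ is $B$-Lipschitz on $[0,1]$, the number $|\nu|^B$ is within $\tau/(8r)$ of one of the scalars (4.6).

By Claim 3.1, those scalars are at most $\rho_\infty$, and so are the eigenvalues of $Z$ at $\theta=0$. For large $B$ we conclude two things:

- $|\rho(Z)-\rho_\infty|\le\tau$.
- Apart from at most $2r^2\Theta$ exceptions, the moduli of the eigenvalues of $Z$ lie in $2r$ intervals of total length $\tau/2$.

Consequently, some radius $s\in[\rho_\infty-2\tau,\rho_\infty-\tau]$ is at distance at least
$$\tau'=\frac{\tau}{4(2r^2\Theta+2r+1)}$$
from all these moduli. The radius $\rho_\infty+2\tau$ has the same property. Note that $\tau'$ does not depend on $B$.

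The matrix $Z$ is an orthogonal sum of contractions of size at most two. An invertible $2\times2$ matrix $N$ satisfies $\|N^{-1}\|=\|N\|/|\det N|$. Hence $\|(\nu I-Z)^{-1}\|\le3/\tau'^2$ on the circles $|\nu|=s$ and $|\nu|=\rho_\infty+2\tau$.

Choose $B$, and then $D$, so large that the error in (4.5) is less than $\tau'^2/3$. No eigenvalue then crosses either circle along the segment from $Z$ to $W-\Pi$. It follows that $|e^{-\gamma}-\rho_\infty|\le2\tau$, and so $|\gamma-\gamma_\infty|\le100\tau$. Since $\tau$ can be arbitrarily small, Lemma 3.1 follows. $\square$

## 5 Proof of Lemma 3.2

By commutation, the row-by-row and column-by-column orders give the same $T$. The facts (2.5) and (4.1) are also symmetric in rows and columns. We may therefore assume $\sigma_1(U)\ge\sigma_1(V)$.

### 5.1 A slowly decaying wave

**Proposition 5.1.** *If $D\ge D_0(r,K)$, there are a complex unit vector $w\perp\mathcal N$ and a number $\zeta$ with $|\zeta|=1$, both independent of the stepsize, such that for every $z$ and every admissible stepsize,*
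$$\|Tz-w\|^2\le\|z-w\|^2+4.1\,\beta_r,\tag{5.1}$$
$$\|Tz-\zeta w\|^2\le\|z-w\|^2+40\,\frac{\beta_r}{\alpha_1^2}\Big(1+\frac{C\lambda}D\Big)^2.\tag{5.2}$$

*Proof.* Take $B=\lfloor c_2D\rfloor$, where $c_2=c_2(r,K)$ is small. In this proof, $o(1)$ denotes a quantity that tends to zero with $\delta_B+1/B$, uniformly on $\mathcal X_K$. Put
$$u_+=\sigma_1(U)^2,\qquad v_-=\sigma_r(V)^2,\qquad\omega_0=\frac{2\pi}{u_++v_-}.$$

*Step 1: matching two phases.* For a real symmetric matrix $N$, let $\mathcal C(N)=(I-\mathrm iN/2)^{-1}(I+\mathrm iN/2)$, which is unitary. By (4.1) and telescoping, for bounded $\omega$,
$$\Phi(\omega):=\mathcal C(\omega P_{B-1})\cdots\mathcal C(\omega P_0)=e^{\mathrm i\omega P}+o(1),$$
$$\Psi(\omega):=\mathcal C(-\omega Q_{B-1})\cdots\mathcal C(-\omega Q_0)=e^{-\mathrm i\omega Q}+o(1).$$

The eigenvalues of $\omega_0P$ and $\omega_0Q$ lie in $[\pi/K^2,\,2\pi-\pi/K^2]$. For $\omega$ in a fixed neighborhood of $\omega_0$, we can therefore write $\Phi=e^{\mathrm iN_1}$ and $\Psi=e^{-\mathrm iN_2}$. Here $N_1=\omega P+o(1)$ and $N_2=\omega Q+o(1)$ are Hermitian, depend continuously on $\omega$, and have spectra in $(0,2\pi)$.

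The largest eigenvalue of $N_1$ plus the smallest eigenvalue of $N_2$ equals $2\pi\omega/\omega_0+o(1)$. By the intermediate value theorem, it equals exactly $2\pi$ for some $\omega=\omega_0+o(1)$. Fix this $\omega$. The corresponding unit eigenvectors $\phi_0,\psi_0$ satisfy
$$\Phi\phi_0=\zeta\phi_0,\qquad\Psi\psi_0=\zeta\psi_0$$
with a common eigenvalue $\zeta\ne1$. They also satisfy $P\phi_0=u_+\phi_0+o(1)$ and $Q\psi_0=v_-\psi_0+o(1)$.

*Step 2: the wave.* Define $\phi_{a+1}=\mathcal C(\omega P_a)\phi_a$ and $\psi_{b+1}=\mathcal C(-\omega Q_b)\psi_b$, and put
$$s_a=U_a\frac{\phi_a+\phi_{a+1}}2,\qquad t_b=V_b\frac{\psi_b+\psi_{b+1}}2 .$$
The definition of $\mathcal C$ gives
$$\phi_{a+1}-\phi_a=\mathrm i\omega U_a^Ts_a,\qquad\psi_{b+1}-\psi_b=-\mathrm i\omega V_b^Tt_b .$$
Telescoping as in Step 1 gives $\phi_a=e^{\mathrm i\omega u_+a/B}\phi_0+o(1)$, and similarly for $\psi_b$. Hence $B\|s_a\|^2=u_++o(1)$ and $B\|t_b\|^2=v_-+o(1)$.

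Let $w'$ have the blocks $X_a=s_a\psi_0^T$ and $Y_b=-t_b\phi_0^T$. Then $\|w'\|^2=u_++v_-+o(1)$.

By commutation, we may perform a pass block by block, in lexicographic order of $(a,b)$. Alongside it we move a reference vector, starting at $w'$. During block $(a,b)$, we move its coordinates $(X_a,Y_b)$ from
$$w^-=(s_a\psi_b^T,\,-t_b\phi_a^T)\qquad\text{to}\qquad w^+=(s_a\psi_{b+1}^T,\,-t_b\phi_{a+1}^T).$$
At the end of the pass, the reference vector is $\zeta w'$.

These moves have two exact properties:
$$\frac{w^-+w^+}2\in\mathcal N_{ab},\qquad w^+-w^-=\mathcal J^T(-\mathrm i\omega s_at_b^T).$$
The first holds with $\Gamma=\frac14(\phi_a+\phi_{a+1})(\psi_b+\psi_{b+1})^T$. The second follows from (4.2). In particular, $(\zeta-1)w'$ is a linear combination of the vectors $d_e$, so $w'\perp\mathcal N$.

Let $A,L$ be the matrices of Proposition 4.2 for $\Omega_{ab}$. The operators $H_{ab}=A^TA$ and $\bar H_{ab}=\mathcal J^T\mathcal J$ have the same kernel, and $H_{ab}\succeq(1-\delta_B)p\bar H_{ab}$. Therefore the least-norm solution $f$ of $A^Tf=w^+-w^-$ satisfies
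$$\|f\|^2\le\frac{\omega^2\|s_a\|^2\|t_b\|^2}{(1-\delta_B)p}=(1+o(1))\frac{\omega_0^2u_+v_-}{pB^2}.$$
We carry out the move by adding $f_ed_e$ to the reference vector at update $e$.

*Step 3: tracking.* For any vectors $z,y$ and any scalar $f_e$,
$$\big\|(I-\eta d_ed_e^T)z-(y+f_ed_e)\big\|^2\le\|z-y\|^2+\eta\,\big|d_e^Ty+f_e/\eta\big|^2 .\tag{5.3}$$
To see this, put $q=d_e^T(z-y)$ and $q'=d_e^Ty+f_e/\eta$. The vector on the left is $z-y-\eta(q+q')d_e$. Expanding its squared norm and using (2.5) bounds it by $\|z-y\|^2+\eta(|q'|^2-|q|^2)$.

Take $y$ to be the reference vector. The first exact property gives $Aw^-=-\frac12AA^Tf$. So, within a block, the numbers $q'$ form the vector
$$\big(L-\tfrac12AA^T+\eta^{-1}I\big)f .$$
By (4.3) and Proposition 4.2(a), the last terms in (5.3) sum over the block to at most $(1+C\lambda/B)^2\|f\|^2/\eta$. Summing over the $B^2$ blocks gives
$$\|Tz-\zeta w'\|^2\le\|z-w'\|^2+(1+o(1))\Big(1+\frac{C\lambda}B\Big)^2\frac{\omega_0^2u_+v_-}\lambda .$$

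We may instead keep the reference vector fixed at $w'=(X,Y)$. Both $\|XV^T\|_F$ and $\|UY^T\|_F$ equal $\sqrt{u_+v_-}+o(1)$. So (5.3), together with (4.1) for the whole matrix, gives
$$\|Tz-w'\|^2\le\|z-w'\|^2+(4+o(1))\lambda u_+v_- .$$

Finally, put $w=w'/\|w'\|$ and recall that $\alpha_1=\lambda u_+$ and $\beta_r=\lambda v_-$. Since $4\pi^2<40$, both (5.1) and (5.2) follow when $c_2$ is small and $D$ is large. $\square$

### 5.2 From a slow wave to a slow eigenvalue

A nilpotent shift can keep the norm of a vector for a long time, so Proposition 5.1 is not yet a spectral statement. The next proposition, proved in Appendix D, says that such behavior requires many large singular values.

**Proposition 5.2.** *Let $S$ be a square matrix and $\ell\ge1$ an integer. If $\|S\|\le1$, $\sigma_\ell(S)\le1/4$ and $\rho(S)\le1/2$, then $\|S^{32\ell}\|<1/2$.*

*Proof of Lemma 3.2.* Put $\chi=(1+\lambda/D)^2$. By linearity, (5.2) remains true when $w$ is replaced by $\zeta^jw$. Iterating gives $\|T^kw-\zeta^kw\|^2\le Ck\chi/\lambda$. Thus, for some $c_3=c_3(r,K)>0$,
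$$\|T^k\|_\perp\ge1/2\qquad\text{whenever }k\le c_3\lambda/\chi .\tag{5.4}$$

We now use a much coarser partition, with $B=\lceil C_4\chi\rceil$. The constant $C_4=C_4(r,K)$ is fixed below. By (3.2), we have $B^2\le\lambda$ once $\Lambda_0$ and $D_0$ are large. Then $B\le D^{5/8}$, so also $\delta_B\le1/2$.

Restrict all operators to $\mathcal N^\perp$. By (4.4), all but at most $Br^2$ singular values of each $W_t$ are at most $e^{-cB/\lambda}$. The others are at most one. Let $\ell=2Br^2$. The product of the $\ell$ largest singular values is submultiplicative, and $W^j$ has $jB$ factors $W_t$. Therefore
$$\sigma_\ell(W^j)\le\exp\big(-cjB^2/(2\lambda)\big).$$
This is at most $1/4$ for $j=\lceil C_5\lambda/B^2\rceil$, where $C_5$ depends on $r,K$ and not on $C_4$.

Take $C_4=65r^2(C_5+1)/c_3$. Then
$$32\ell j+1\le65r^2(C_5+1)\lambda/B\le c_3\lambda/\chi .$$
Proposition 4.3 and (5.4) give $\|(W^j)^{32\ell}\|_\perp\ge1/2$. By Proposition 5.2, we must have $\rho_\perp(W^j)>1/2$. Hence
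$$\gamma<\frac{\log2}j\le\frac{C\chi^2}\lambda .\qquad\square$$

## 6 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* The lower bound in (a) is (4.4) with $B=1$. For the upper bound, (2.5) and $\lambda\le D/(4K)$ give $\eta\|d_e\|^2\le1/2$. Therefore
$$\det T=\prod_e(1-\eta\|d_e\|^2)\ge e^{-2\eta\operatorname{tr}H}.$$
On $\mathcal N$, the map $T$ is the identity and $H$ vanishes. Taking the root of order $\dim\mathcal N^\perp$ gives $\gamma\le2\eta\|H\|\le10K\lambda$.

Part (b) follows from (a) when $\lambda\le\Lambda_0$, and from Lemma 3.2 otherwise.

Part (c) follows from (a) when $\lambda\le1$. For $\lambda>1$, take $B=\lceil\lambda/(4C_1^2)\rceil$. Then $1/2\le\lambda/B\le4C_1^2$, and $\delta_B\le1/2$ for large $D$. The time stamps split a pass into $B$ consecutive batches. By (4.3) and Proposition 4.2(b), each batch has norm at most $e^{-c}$ on $\mathcal N^\perp$. Hence $\gamma\ge cB\ge c\lambda/(4C_1^2)$. $\square$

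*Proof of Theorem 3.3.* At a balanced solution, $\alpha_1=\lambda\kappa$ and $\beta_r=\lambda$. If $\lambda\le\pi/\kappa$, the last term of (5.1) is at most $4.1\pi/\kappa<13/\kappa$. If $\lambda>\pi/\kappa$, the last term of (5.2) is at most
$$\frac{40}{\kappa^2}\Big(\sqrt{\kappa/\pi}+CD^{-3/8}\Big)^2\le\frac{13}\kappa$$
for large $D$. Use the appropriate inequality in each pass. For some integer $j$, this gives
$$\|T_{\eta_k}\cdots T_{\eta_1}w-\zeta^jw\|^2\le13k/\kappa .$$
A real matrix has the same norm on real and on complex vectors, so the theorem follows. $\square$

## Appendix A: Proof of Proposition 2.1

Near an interior solution, write the solution manifold as a graph over $\mathcal N$ and straighten it. This gives smooth coordinates $(x,v)\in\mathcal N\times\mathcal N^\perp$, tangent to the identity at the origin, in which the solutions are the points with $v=0$. In these coordinates $\|XY^T-M\|_F$ is comparable to $\|v\|$.

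All solutions near the origin are fixed points. A pass therefore has the form
$$(x,v)\mapsto\big(x+N_1(x,v)v,\ N_2(x,v)v\big),$$
where $N_1,N_2$ are smooth, $N_1(0,0)=0$, and $N_2(0,0)=N_0:=T|_{\mathcal N^\perp}$.

If $\gamma>0$, then $N_2$ is a strict contraction near the origin in a suitable norm. Hence $v_k$ decays geometrically, and $x_k$ moves by $O(\|v_0\|)$ in total. This proves (a).

For (b), we use the following theorem of Pituk [16]: if $v_{k+1}=(N_0+o(1))v_k$, then either $v_k$ is eventually zero, or $\|v_k\|^{1/k}$ converges to the modulus of an eigenvalue of $N_0$. So the limit in (b) exists and is at most $e^{-\gamma}$.

It remains to show, for each rational $\vartheta_0\in(0,1)$, that only a null set of starting points has a limit below $\vartheta_0$ while $\vartheta_0<e^{-\gamma}<1$. Take an interior solution with $\vartheta_0<e^{-\gamma}<1$. Choose $\vartheta\in[\vartheta_0,e^{-\gamma})$ that is not the modulus of an eigenvalue of $N_0$. Split $\mathcal N^\perp=E_-\oplus E_+$ according to moduli below and above $\vartheta$. Then $E_+\ne\{0\}$.

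For small $\delta$, let $\mathcal Z$ be the closed set of points whose orbits satisfy $\|x_k\|\le\delta$ and $\|v_k\|\le\delta\vartheta^k$ for all $k$. Consider two points of $\mathcal Z$ with the same $x$-component and the same $E_-$-component. Let $\Delta x_k,\Delta v_k$ be the differences of their orbits, and put
$$s=\sup_k\|\Delta x_k\|+\sup_k\vartheta^{-k}\|\Delta v_k\|<\infty .$$
Smoothness gives
$$\|\Delta x_{k+1}-\Delta x_k\|+\|\Delta v_{k+1}-N_0\Delta v_k\|\le C'\delta\vartheta^ks .$$
Solve for the $x$- and $E_-$-components forward from $k=0$, and for the $E_+$-component backward from infinity. The resulting geometric series give $s\le C''\delta s$, with $C',C''$ independent of $\delta$. Thus $s=0$ when $\delta$ is small. So $\mathcal Z$ meets each translate of $E_+$ at most once, and it is null by Fubini's theorem.

Any orbit that converges to a solution with $\|x\|<\delta$, with limit below $\vartheta_0$, eventually enters $\mathcal Z$. Countably many such neighborhoods cover the solutions in question. It therefore suffices to check that preimages of null sets under a pass are null.

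Off a null set, each update is piecewise either the identity or a gradient step on a quartic. The leading term of the quartic is a positive multiple of $(x_i^Ty_j)^2$ or of $\|w\|^4$. In the variables involved, these have nonsingular Hessians at $x_i=y_j\ne0$ and at $w\ne0$. The Jacobian determinant on each piece is thus a nonzero polynomial. Each update is then a local diffeomorphism almost everywhere, which completes the proof. $\square$

## Appendix B: Proof of Claim 3.1

If $\alpha=\beta$, then $g_\theta=\alpha-\sqrt{\max\{\alpha^2-\theta^2/4,0\}}$, and all assertions are immediate. Also $g_0=0$.

In the remaining case, put $S=\alpha+\beta$, $\Delta=|\alpha-\beta|$ and $y=S-2g_\theta$. Thus $y>0$ is the real part of a square root of $S^2-\theta^2+2\mathrm i\theta(\alpha-\beta)$. Comparing real and imaginary parts gives
$$S^2-y^2=\theta^2(1-\Delta^2/y^2).$$
The two sides have the same sign only if $\Delta<y<S$, so $0<g_\theta<\min\{\alpha,\beta\}$. On this interval, the equation expresses $\theta^2$ as a decreasing function of $y$. This proves evenness and monotonicity.

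Now let $\theta=2\pi$. Then $g_{2\pi}=(S^2-y^2)/(2(S+y))\le2\pi^2/S$. With $s=y/S$ and $t=\Delta/y$, both in $(0,1)$, we also have
$$g_{2\pi}^2=\pi^2\frac{(1-s^2)(1-t^2)}{(1+s)^2}\le\pi^2\frac{(1-st)^2}{(1+st)^2}=\pi^2\Big(\frac{S-\Delta}{S+\Delta}\Big)^2 .$$
The last ratio is $\min\{\alpha/\beta,\beta/\alpha\}$. $\square$

## Appendix C: Proof of Proposition 4.1

We use the matrix Chernoff bound [17, 18]. Let $Z$ be a sum of positive semidefinite $N\times N$ matrices of norm at most $b_0$, which are either independent or drawn uniformly without replacement from a finite family. If $\mathbb EZ=\nu I$ and $0<\delta<1$, then
$$\Pr\big(\|Z-\nu I\|>\delta\nu\big)\le2N\exp\big(-\delta^2\nu/(3b_0)\big).$$

For $Z=\hat U_a^T\hat U_a$, the random labelling gives $\nu=|I_a|/m$ and $b_0=\mu r/m$. Hence $\nu/b_0\ge D\log m/(2B)$. Since $D\le n$, we also have $|B\nu-1|\le B/n\le\delta_B/3$. Taking $\delta=\delta_B/3$ gives $B\hat U_a^T\hat U_a\approx I$. Every solution has $U=\hat U\Gamma$ for some invertible $\Gamma$, so $BP_a\approx P$ for all solutions at once. The same argument applies to $Q_b$.

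Condition on such a labelling. The space $\{X_aV_b^T+U_aY_b^T\}$ does not depend on the solution. The projection of a coordinate matrix onto it has squared norm at most the sum of a row leverage score of $U_a$ and one of $V_b$. This sum is at most $4B\mu r/n$.

Apply the Chernoff bound to the sampling operator compressed to this space, with $\nu=p$ and $\nu/b_0=D\log m/(4B)$. This gives $H_{ab}\approx p\bar H_{ab}$, which is the tangent space estimate of Candès and Recht [19] for one block. The same argument on the whole matrix, with sampling rate $p/B$, gives the statement for $H^{(b)}$.

There are at most $4m^3$ applications in all, and each fails with probability at most $2m^{2-C_1^2/54}$. A large numerical constant $C_1$ completes the proof. $\square$

## Appendix D: Proof of Proposition 5.2

Use the SVD to write $S=S_1+S_2$ with $\operatorname{rank}S_1\le\ell$, $\|S_1\|\le1$ and $\|S_2\|\le1/4$. For $|t|<2$,
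$$I-tS=(I-tS_2)(I-N(t)),\qquad N(t)=t(I-tS_2)^{-1}S_1 .$$
The matrix $N(t)$ has rank at most $\ell$ and norm at most $4$. So at most $\ell$ singular values of $I-N(t)$ exceed one, and none exceeds five.

The function $f(t)=\det(I-N(t))$ is analytic on $|t|<2$. It has no zeros there, because $\rho(S)\le1/2$. Moreover $f(0)=1$ and $|f|\le5^\ell$. Harnack's inequality for the nonnegative harmonic function $\ell\log5-\log|f|$ gives $|f|\ge5^{-6\ell}$ on the circle $|t|=3/2$.

On that circle, the smallest singular value of $I-N(t)$ is therefore at least $5^{-7\ell}$, and $\|(I-tS)^{-1}\|\le2\cdot5^{7\ell}$. Cauchy's estimate for the series $\sum_kt^kS^k$ yields
$$\|S^{32\ell}\|\le2\big(5^7(2/3)^{32}\big)^\ell<1/2 .\qquad\square$$

## References

[1] R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016. arXiv:1411.8003.

[2] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

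[3] J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[4] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

[5] C. Jin, S. Kakade and P. Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. *NeurIPS*, 2016.

[6] R. Gemulla, E. Nijkamp, P. Haas and Y. Sismanis. Large-scale matrix factorization with distributed stochastic gradient descent. *KDD*, 2011.

[7] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021. arXiv:1604.07130.

[8] I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

[9] Y. Kim, J. Cha and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. *ICML*, 2025. arXiv:2506.04126.

[10] P. Oswald and W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra Appl.*, 2015.

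[11] M. Kac. A stochastic model related to the telegrapher's equation. *Rocky Mountain J. Math.*, 1974.

[12] P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.

[13] B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*, 1996.

[14] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*, 2003.

[15] J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[16] M. Pituk. More on Poincaré's and Perron's theorems for difference equations. *J. Difference Equ. Appl.*, 2002.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

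[19] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
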